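\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{rk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ox}{\underline{x}}
\newcommand{\far}{\mathrm{far}}
\newcommand{\near}{\mathrm{near}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\loss}{loss}

\title{When Can Biodiversity Replace Sparsity?\\ A Negative-Type Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foucart and Koslicki proposed to reconstruct microbial communities from linear measurements by minimizing the Leinster--Cobbold diversity instead of the number of species. We ask when diversity also replaces sparsity in controlling the number of measurements. Consider diversity of a fixed order $q\in(0,1)$ for the similarity $\exp(-d)$, where $d$ is a finite symmetric dissimilarity on $N$ organisms. Let $c(d)$ be the least factor within which $d$ is of negative type, i.e., a squared Euclidean distance. We design a matrix with $O(s\ln(eN/s))$ rows from which one linear program recovers every community of diversity at most $s$, whatever its support, for $2\le s\le N$. Here recovery means that all but a prescribed fraction of the mass is placed within dissimilarity $O(c(d)\ln s)$ of the truth. Conversely, for every $d$, the factor $c(d)$ is necessary up to an absolute constant on suitably rescaled multi-locus products of $d$, for all matrices of this size. This gives a dichotomy for any class of dissimilarities closed under such products. If $c(d)$ is bounded on the class, then $O(s\ln(eN/s))$ measurements give uniform recovery within dissimilarity $O(\ln s)$. Otherwise, no polynomial in $s$ and $\ln N$ suffices. Phylogenetic and Hamming distances fall on the first side, and gene-wise edit distances on the second.
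\end{abstract}

\section{Introduction}

A taxonomic profiler receives a summary $y=A\ox$ of a sequenced sample, for instance its $k$-mer frequencies, and must infer the abundances $\ox$ of the $N$ organisms in a reference database. The system is underdetermined, and methods such as Quikr \cite{Quikr} rely on few organisms being present. This assumption is fragile, since one species may appear as a cloud of many nearly identical strains. Foucart and Koslicki \cite{FK} therefore proposed to replace sparsity by the diversity of Leinster and Cobbold \cite{LC}, an effective number of species that discounts similar organisms. They gave linear programming schemes for special similarity matrices and observed gains in simulations. They left open the conditions for guaranteed recovery, the treatment of noise, and the choice of the similarity matrix.

A more basic question lies behind these. Sparsity is useful because all $s$-sparse vectors can be recovered from about $s\ln(eN/s)$ measurements. For which notions of similarity does the same hold for communities of diversity $s$? Such communities may have full support, so the aim is to recover them up to confusion between similar organisms.

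We show that the answer is governed by how far the dissimilarity is from being of negative type. For a dissimilarity of negative type, the classical count holds with diversity in place of sparsity. The recovery is robust to noise and needs no separation between the organisms present. Conversely, any large departure from negative type can be amplified, over many loci, into two very different communities of low diversity that have identical measurements. For classes of finite symmetric dissimilarities closed under rescaled products, the two results give a necessary and sufficient condition. We also show that the common threshold similarity, which declares two sequences similar when their identity exceeds a cutoff, requires a number of measurements growing as a power of the diversity strictly larger than one.

The closest positive results that we know concern sparse recovery in earth mover's distance on low-dimensional grids \cite{IP,BIPRW} and compressive clustering \cite{GBKT}. The latter uses sketches of size quadratic in the number of clusters, under a separation assumption. Inequalities between transport distances and kernel norms are studied in \cite{VG}. The closest characterization is the theorem of Andoni, Krauthgamer, and Razenshteyn \cite{AKR} that sketching and embedding are equivalent for norms. It builds on \cite{AJP}, where Poincar\'e inequalities are turned into lower bounds on product spaces, and we follow that general plan. Those works concern randomized summaries of one point, counted in bits. Here one real matrix must summarize all communities of low diversity, which calls for different arguments. Negative type is also known to be relevant to maximum diversity and magnitude \cite{Meckes}. Other borrowed ideas are credited where they are used.

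Throughout, measurements are linear and nonadaptive, and recovery is uniform: one matrix must work for all communities. The lower bounds apply to every matrix, including $k$-mer matrices. The upper bounds use a matrix designed from the dissimilarity, and we do not claim that a short $k$-mer matrix attains them.

\section{Recovery up to Similarity}

Let $X$ be a set of $N\ge2$ organisms, identified with $[1:N]$. A community is an element of the simplex $\Delta^N$ of probability vectors, and $x(U)$ denotes the mass that $x$ gives to $U\subseteq X$. A similarity matrix $Z$ has entries in $[0,1]$ and unit diagonal. In the notation of \cite{FK}, for $q\in[0,1)$ we write
\[
\|x\|_{Z,q}^q:=\sum_{j:\,x_j>0}\frac{x_j}{(Zx)_j^{1-q}}\quad(x\in\R_+^N),
\qquad
D_{Z,q}(x):=\big(\|x\|_{Z,q}^q\big)^{1/(1-q)}\quad(x\in\Delta^N).
\]
The diversity $D_{Z,q}(x)$ lies between $1$ and the sparsity of $x$. For $q\in(0,1)$, $x,x'\in\R_+^N$, and $t\ge0$, we have \cite[Section 2]{FK}
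\begin{equation}\label{basic}
\|x+x'\|_{Z,q}^q\le\|x\|_{Z,q}^q+\|x'\|_{Z,q}^q,\qquad
\|tx\|_{Z,q}^q=t^q\|x\|_{Z,q}^q,\qquad
\|x\|_{Z,q}^q\le\|x\|_q^q .
\end{equation}

A \emph{dissimilarity} is a symmetric function $d:X\times X\to[0,\infty)$ that vanishes on the diagonal but not everywhere. No triangle inequality is assumed. Unless stated otherwise, the similarity matrix is $Z_{i,j}=\exp(-d(i,j))$. Every symmetric similarity matrix with positive entries, other than the all-ones matrix, has this form.

The error at \emph{resolution} $R$ is the least mass that has to move farther than $R$ in order to turn one community into another:
\[
\Err_{d,R}(x,x'):=\min\Big\{\sum_{d(i,j)>R}\Pi_{i,j}\ :\ \Pi\ge0\text{ has row sums }x\text{ and column sums }x'\Big\}.
\]
We say that a real matrix $A$ \emph{resolves diversity $s$ at resolution $R$} if, for all $x,x'\in\Delta^N$,
\[
Ax=Ax',\quad D_{Z,q}(x)\le s,\quad D_{Z,q}(x')\le s
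\quad\Longrightarrow\quad \Err_{d,R}(x,x')\le 1/2 .
\]
The least number of rows of such a matrix is denoted by $m_q(d;s,R)$. For such a matrix, and for any $\ox$ of diversity at most $s$, every solution of the program
\begin{equation}\label{MinDiv}\tag{MinDiv}
\underset{x\in\Delta^N}{\rm minimize}\ \|x\|_{Z,q}^q\qquad\text{subject to}\quad Ax=A\ox
\end{equation}
introduced in \cite{FK} has error at most $1/2$.

The natural scale for $R$ is $\ln s$. Indeed, suppose that all distinct organisms are at dissimilarity $\ln s>0$, like the leaves of a star-shaped phylogeny. Then every community has diversity at most $s$. Any $R<\ln s$ forces $m_q\ge N-1$, as one sees from the positive and negative parts of a zero-sum vector in $\ker A$.

A function $\rho$ is of \emph{negative type} if $\rho(i,j)=\|\phi_i-\phi_j\|_2^2$ for some vectors $\phi_1,\dots,\phi_N\in\R^N$. We set
\[
c(d):=\min\{c\ge1:\ \rho\le d\le c\rho\ \text{ for some $\rho$ of negative type}\},
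\]
with $c(d)=\infty$ if there is no such $c$. Finding $c(d)$ and $\rho$ is a semidefinite program \cite{LLR}.

Finally, we may regard $X$ as the set of variants of one gene. Genomes with $L$ such loci form the set $X^L$, on which a scale parameter $\kappa>0$ defines the \emph{multi-locus dissimilarity}
\[
d_{L,\kappa}(g,g'):=\kappa\sum_{l=1}^L d(g_l,g'_l).
\]
Summing over the loci, and restricting to one locus, shows that $c(d_{L,\kappa})=c(d)$. We can now state the main result.

\begin{thm}\label{main}
Let $q\in(0,1)$, let $C_q:=10^5\cdot4^{1/(1-q)}$, and let $d$ be a dissimilarity on $N$ organisms.
\begin{enumerate}
\item[(a)] If $c(d)<\infty$, then for all $1\le s\le N$,
\[
m_q\big(d;\,s,\,8c(d)\ln(C_qs)\big)\le C_q\,s\ln(eN/s).
\]
\item[(b)] Let $0<c<c(d)$ and $\tau\ge1$. There exist an integer $B\ge1$ and a scale $\kappa>0$ such that, for all sufficiently large even $n$, with $L=nB$ and $s=e^{0.45n}$,
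\[
m_q\Big(d_{L,\kappa};\,s,\,\frac{c\ln s}{400\tau}\Big)>s^{\,1+q\ln(1+4\tau)/30}.
\]
More precisely, any matrix with at most $s^{1+q\ln(1+4\tau)/30}$ rows gives identical measurements to two communities of diversity at most $s$ whose error at this resolution is at least $4/5$.
\end{enumerate}
\end{thm}

Parts (a) and (b) are proved in Sections \ref{SecUpper} and \ref{SecLower}. In (b), the size of the database $X^L$ is a fixed power of $s$, so its logarithm is $O(\ln s)$. Consider the infimum of those $t$ for which $O(s\ln|X^L|)$ measurements reach resolution $t\ln s$ for all $L$, all $\kappa$, and all large $s$. Taking $\tau=1$ shows that, for every $d$, this infimum lies between $c(d)/400$ and $8c(d)$.

If $d$ satisfies the triangle inequality, then (b) rules out every recovery map, however expensive. Indeed, gluing two transport plans gives $\Err_{d,R}(x,x')\le\Err_{d,R/2}(x,\hat x)+\Err_{d,R/2}(\hat x,x')$. Hence any output $\hat x$ has error at least $2/5$ at half the resolution for one of the two communities.

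Taking $\tau$ large gives the announced dichotomy.

\begin{cor}\label{dichotomy}
Let $q\in(0,1)$, and let $\mathcal C$ be a class of dissimilarities that contains every $d_{L,\kappa}$ whenever it contains $d$. With $N$ denoting the number of organisms on which $d$ is defined, the following are equivalent.
\begin{enumerate}
\item[(i)] $\sup_{d\in\mathcal C}c(d)<\infty$.
\item[(ii)] For some $C>0$, $m_q(d;s,C\ln s)\le Cs\ln(eN/s)$ for all $d\in\mathcal C$ and $2\le s\le N$.
\item[(iii)] For some $C>0$, $m_q(d;s,C\ln s)\le(s\ln(eN))^C$ for all $d\in\mathcal C$ and $2\le s\le N$.
\end{enumerate}
\end{cor}

\begin{proof}
Since $m_q$ is nonincreasing in $R$, Theorem \ref{main}(a) shows that (i) implies (ii), and (ii) implies (iii) after enlarging $C$. Assume (iii), and choose $\tau\ge1$ with $1+q\ln(1+4\tau)/30>C$. Suppose that some $d\in\mathcal C$ has $c(d)>400\tau C$. Then Theorem \ref{main}(b) with $c=400\tau C$ contradicts (iii) for large $n$, because $s\le2^n\le|X^L|$ and $\ln|X^L|=O(\ln s)$.
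\end{proof}

\begin{rk}
Distances along a phylogenetic tree have $c(d)=1$: give $\phi_j$ one coordinate per edge, equal to the square root of the edge length if the edge lies between $j$ and the root, and to zero otherwise. The same holds for Hamming distances and for sums of tree distances, so different genes may follow different phylogenies. It also holds for the powers $\|\cdot\|_2^p$, $0<p\le2$, of Euclidean trait distances \cite{Schoenberg}. In contrast, the edit distance on binary words of length $h$ has $c(d)=\Omega(\ln h/\ln\ln h)$ \cite{AK}. Thus (iii) fails for the class of rescaled sums of gene-wise edit distances with unrestricted gene length.
\end{rk}

\section{Measurements for a Dissimilarity of Negative Type}\label{SecUpper}

In this section, $\rho(i,j)=\|\phi_i-\phi_j\|_2^2$, and $Z$ is any similarity matrix satisfying
\begin{equation}\label{dominated}
Z_{i,j}\le\exp(-\rho(i,j)),\qquad i,j\in[1:N].
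\end{equation}
This allows zero entries, so it covers the identity and the taxonomic matrices of \cite{FK}.

A first guess would be to use Gaussian measurements with covariance $\exp(-\rho)$. The associated norm does not control abundances, as an example in the appendix shows. We represent each organism by a set instead. Let $\gamma_j$ be the density of the Gaussian distribution on $\R^N$ with mean $\phi_j$ and identity covariance, and let
\[
\Gamma_j:=\{(\zeta,h)\in\R^N\times(0,\infty):\ h\le\gamma_j(\zeta)\}
\]
be the region under its graph. Comparing distributions through such regions is the device of correlated sampling \cite{KT}. Each $\Gamma_j$ has volume one, and
\begin{equation}\label{defK}
K_{i,j}:=|\Gamma_i\cap\Gamma_j|=\int\min(\gamma_i,\gamma_j)=\erfc\Big(\sqrt{\rho(i,j)/8}\Big)\le e^{-\rho(i,j)/8}.
\end{equation}
The matrix $K$ is a Gram matrix with unit diagonal. We write $\|v\|_K^2:=v^\top Kv$.

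The first lemma says that a community of diversity $s$ occupies, for the most part, a region of volume $O(s)$. Its proof is a $\chi^2$ counterpart of the bound of Kolchinsky and Tracey on the entropy of a mixture \cite{KoTr}.

\begin{lem}\label{volume}
For $x\in\Delta^N$ and $\lambda>0$, there is a set $W$ of volume $\lambda$ such that, for all $q\in[0,1)$,
\[
\sum_jx_j\,|\Gamma_j\setminus W|\le\big(D_{Z,q}(x)/\lambda\big)^{1-q}.
\]
\end{lem}

\begin{proof}
Put $\mu:=\sum_ix_i\gamma_i$, and let $W$ be the region under the graph of $\lambda\mu$. Fix $j$ with $x_j>0$. The Cauchy--Schwarz inequality gives, pointwise on $\R^N$,
\[
(Zx)_j^2\le\mu\cdot\sum_i\frac{x_iZ_{j,i}^2}{\gamma_i}.
\]
Since $\int\gamma_j^2/\gamma_i=e^{\rho(i,j)}$, it follows from \eqref{dominated} that
\[
\int\frac{\gamma_j^2}{\mu}\le\frac1{(Zx)_j^2}\sum_ix_iZ_{j,i}^2e^{\rho(i,j)}\le\frac1{(Zx)_j}.
\]
Consequently,
\[
|\Gamma_j\setminus W|\le\int_{\{\gamma_j>\lambda\mu\}}\gamma_j
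\le\min\Big\{1,\frac1{\lambda(Zx)_j}\Big\}\le\big(\lambda(Zx)_j\big)^{q-1}.
\]
It remains to multiply by $x_j$ and sum.
\end{proof}

On a set of small volume, the $L_2$-norm controls the $L_1$-norm. This produces a transport plan.

\begin{lem}\label{transport}
For all $x,x'\in\Delta^N$, $q\in[0,1)$, $\lambda>0$, and $R\ge0$,
\[
\Err_{\rho,R}(x,x')\le\big(D_{Z,q}(x)/\lambda\big)^{1-q}+\sqrt\lambda\,\|x-x'\|_K+2\sqrt{\lambda e^{-R/8}}.
\]
\end{lem}

\begin{proof}
Consider the probability densities $\xi:=\sum_jx_j\one_{\Gamma_j}$ and $\xi':=\sum_jx'_j\one_{\Gamma_j}$. They satisfy $\|\xi-\xi'\|_{L_2}=\|x-x'\|_K$. Let $W$ be as in Lemma \ref{volume}, and put $\delta:=(D_{Z,q}(x)/\lambda)^{1-q}$. For $\theta>0$, the set $W':=W\cap\{\xi\ge\theta\}$ satisfies $\int_{W'}\xi\ge1-\delta-\theta\lambda$. Define
\[
\Pi_{i,j}:=x_ix'_j\int_{W'\cap\Gamma_i\cap\Gamma_j}\frac1{\max(\xi,\xi')}.
\]
The $i$th row sum is $x_i\int_{W'\cap\Gamma_i}\xi'/\max(\xi,\xi')\le x_i$. Likewise, the $j$th column sum is at most $x'_j$. The total mass is
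\[
\sum_{i,j}\Pi_{i,j}=\int_{W'}\min(\xi,\xi')\ge\int_{W'}\xi-\int_W|\xi-\xi'|
\ge1-\delta-\theta\lambda-\sqrt\lambda\,\|x-x'\|_K .
\]
Moreover $\Pi_{i,j}\le x_ix'_jK_{i,j}/\theta$, so by \eqref{defK} the pairs with $\rho(i,j)>R$ carry mass at most $e^{-R/8}/\theta$. We complete $\Pi$ to a transport plan by matching the remaining mass arbitrarily. This gives
\[
\Err_{\rho,R}(x,x')\le\delta+\sqrt\lambda\,\|x-x'\|_K+\theta\lambda+e^{-R/8}/\theta ,
\]
and the choice $\theta=(e^{-R/8}/\lambda)^{1/2}$ concludes the proof.
\end{proof}

\begin{thm}\label{upper}
Assume \eqref{dominated}. Let $\ell\in[1:N]$ and $m\ge64\,\ell\ln(eN/\ell)$. Let $A\in\R^{m\times N}$ have independent centered Gaussian rows with covariance $K/m$. With probability at least $1-2e^{-m/64}$, the bound
\begin{equation}\label{robust}
\Err_{\rho,8\ln\ell}(x,x')\le\Big(\frac{D_{Z,q}(x)}\lambda\Big)^{1-q}+8\sqrt{\frac\lambda\ell}+2\sqrt\lambda\,\|Ax-Ax'\|_2
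\end{equation}
holds simultaneously for all $x,x'\in\Delta^N$, $q\in[0,1)$, and $\lambda>0$.
\end{thm}

\begin{proof}
Write $A=m^{-1/2}GK^{1/2}$ with $G$ a standard Gaussian matrix. On a fixed subspace of dimension at most $\ell$, the singular values of $m^{-1/2}G$ lie within $\sqrt{\ell/m}+1/4\le1/2$ of one, except with probability $2e^{-m/32}$ \cite[Theorem 9.26]{FR}. There are at most $(eN/\ell)^\ell\le e^{m/64}$ supports of size $\ell$. Hence, with the stated probability,
\[
\tfrac12\|u\|_K\le\|Au\|_2\le\tfrac32\|u\|_K\qquad\text{for all $\ell$-sparse }u\in\R^N .
\]
We pass to arbitrary vectors by Maurey's sampling argument, as in \cite{Oliveira}. Given $v\ne0$, draw $\ell$ independent indices $J$ with probabilities $|v_j|/\|v\|_1$, and let $u$ be the average of the vectors $\|v\|_1\,{\rm sgn}(v_J)e_J$. Then $u$ is $\ell$-sparse and $\E u=v$. The columns of $A$ have norm at most $3/2$, so
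\[
\tfrac14\|v\|_K^2\le\tfrac14\E\|u\|_K^2\le\E\|Au\|_2^2\le\|Av\|_2^2+\frac{9\|v\|_1^2}{4\ell}.
\]
For $v=x-x'$, this gives $\|v\|_K\le2\|Av\|_2+6/\sqrt\ell$. Substituting into Lemma \ref{transport} with $R=8\ln\ell$ proves \eqref{robust}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Choose $\rho$ of negative type with $\rho\le d\le c(d)\rho$. Then \eqref{dominated} holds, and $\Err_{d,c(d)R}\le\Err_{\rho,R}$. For a target error $\eps\in(0,1)$, take
\[
\lambda=(2/\eps)^{1/(1-q)}s,\qquad \ell=\lceil256\lambda/\eps^2\rceil .
\]
If $\ell>N$, the identity matrix has fewer than $\ell$ rows and recovers exactly. Otherwise, Theorem \ref{upper} gives a matrix with at most $65\,\ell\ln(eN/s)$ rows such that $\Err_{d,8c(d)\ln\ell}(x,x')\le\eps$ whenever $Ax=Ax'$ and $D_{Z,q}(x)\le s$. For $\eps=1/2$, we have $65\,\ell\le C_qs$.
\end{proof}

\begin{rk}
Inequality \eqref{robust} assumes nothing about the diversity of $x'$. Hence every feasible point of \eqref{MinDiv} obeys the guarantee, and one linear program finds such a point. This extends to diversity a phenomenon known for nonnegative sparse vectors \cite{NNLS}. If the data are noisy, with $\|y-A\ox\|_2\le\eta$, then least squares over $\Delta^N$ incurs an additional error of at most $4\eta\sqrt\lambda$. One can also turn $A$ into a frequency matrix without changing the feasible sets, by rescaling it, adding a constant to its entries, and appending one row.
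\end{rk}

\begin{rk}
When $\rho$ is $\kappa$ times the Hamming distance, these measurements have a concrete meaning. Craig's formula \cite{Craig} reads $K_{i,j}=\frac2\pi\int_0^{\pi/2}\exp(-\rho(i,j)/(8\sin^2\vartheta))\,d\vartheta$. Draw $\vartheta$ uniformly, and keep each position independently with probability $1-\exp(-\kappa/(8\sin^2\vartheta))$. Then $K_{i,j}$ is the probability that sequences $i$ and $j$ agree on the kept positions. Thus $Ax$ can be realized as a Gaussian projection of weighted frequencies of gapped $k$-mers of many different sizes.
\end{rk}

\section{Obstruction for an Arbitrary Dissimilarity}\label{SecLower}

The lower bound rests on a random pair of distant communities that no fixed linear measurement distinguishes well. For a vector $f$, we write $\av(f^2)$ for the average of its squared entries. The first lemma turns such a random pair into two communities with exactly equal measurements.

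\begin{lem}\label{collision}
Let $Z$ be any similarity matrix and $d$ any dissimilarity on $N$ organisms. Let $q\in(0,1)$, $M,S,R>0$, and $0<\eta\le1/40$. Suppose that random communities $x,x'$ and an event $\mathcal E$ of probability at least $1/2$ satisfy the following.
\begin{enumerate}
\item[(H1)] $\E\big[\one_{\mathcal E}\langle f,x-x'\rangle^2\big]\le\av(f^2)/M$ for all $f\in\R^N$.
\item[(H2)] On $\mathcal E$, there are vectors $0\le x_\circ\le x$ and $0\le x'_\circ\le x'$, each of mass at least $1-\eta$, with $\|x_\circ\|_{Z,q}^q\le S$ and $\|x'_\circ\|_{Z,q}^q\le S$.
\item[(H3)] On $\mathcal E$, there are sets $U,U'$ with $x(U)\ge0.95$, $x'(U')\ge0.95$, and $d>R$ on $U\times U'$.
\end{enumerate}
Then, for every $A\in\R^{m\times N}$ with $m+1\le\eta^2M$, there exist $\tilde x,\tilde x'\in\Delta^N$ such that
\[
A\tilde x=A\tilde x',\qquad \Err_{d,R}(\tilde x,\tilde x')\ge\tfrac45,\qquad
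\|\tilde x\|_{Z,q}^q,\ \|\tilde x'\|_{Z,q}^q\le S+2\eta^q(m+1)^{1-q}.
\]
\end{lem}

\begin{proof}
Let $\bar A$ be $A$ with a row of ones appended. Let $f_1,\dots,f_k$, $k\le m+1$, be an orthogonal basis of its row space with $\av(f_i^2)=1$. The vector
\[
h:=\frac1N\sum_{i=1}^k\langle f_i,x-x'\rangle f_i
\]
satisfies $\bar Ah=\bar A(x-x')$ and $\|h\|_1^2\le N\|h\|_2^2=\sum_i\langle f_i,x-x'\rangle^2$. By (H1), $\E[\|h\|_1^2\mid\mathcal E]\le2(m+1)/M\le2\eta^2$. We fix an outcome in $\mathcal E$ with $\|h\|_1\le2\eta$. The entries of $h$ sum to zero, so its positive and negative parts $h^\pm$ have the same mass $\eta'\le\eta$. Moreover,
\[
\bar A(x+h^-)=\bar A(x'+h^+).
\]

The vector $x-x_\circ+h^-$ is nonnegative and has mass at most $2\eta$. By Carath\'eodory's theorem for cones, some nonnegative $(m+1)$-sparse vector $r$ has the same image under $\bar A$, and hence the same mass. Put $\tilde x:=(x_\circ+r)/(1+\eta')$, and define $\tilde x'$ in the same way from $x'-x'_\circ+h^+$. These are communities with $A\tilde x=A\tilde x'$. By \eqref{basic} and H\"older's inequality,
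\[
\|\tilde x\|_{Z,q}^q\le S+\|r\|_q^q\le S+(2\eta)^q(m+1)^{1-q}.
\]
Also, $\tilde x(U)\ge(0.95-\eta)/(1+\eta)\ge0.9$. The same bounds hold for $\tilde x'$ and $U'$, so every transport plan gives mass at least $0.8$ to $U\times U'$.
\end{proof}

The next lemma amplifies a constant loss of signal into an exponential one. Let $Y$ be a finite set and let $z\ge1$. We call a random pair $(\nu^0,\nu^1)$ of probability vectors on $Y$ a \emph{$z$-damped pair} if it has the same law as $(\nu^1,\nu^0)$ and
\begin{equation}\label{damped}
\E\Big\langle f,\frac{\nu^0+\nu^1}2\Big\rangle^2+z\,\E\Big\langle f,\frac{\nu^0-\nu^1}2\Big\rangle^2\le\av(f^2)
\qquad\text{for all }f\in\R^Y .
\end{equation}
For even $n$, take independent copies $(\nu_b^0,\nu_b^1)$, $b\in[1:n]$. Each word $\omega\in\F_2^n$ determines a product distribution $\nu^\omega:=\nu_1^{\omega_1}\otimes\cdots\otimes\nu_n^{\omega_n}$ on $Y^n$. Independently, draw $G\in\F_2^{(n/2)\times n}$ and $a\in\F_2^n$ uniformly, and set
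\begin{equation}\label{mixtures}
x:=2^{-n/2}\sum_{p\in\F_2^{n/2}}\nu^{pG},\qquad
x':=2^{-n/2}\sum_{p\in\F_2^{n/2}}\nu^{a+pG}.
\end{equation}
These mixtures are indexed by a random code and a translate of it. Khot and Naor \cite{KN} used codes to suppress low Fourier levels in their nonembeddability theorems, and codes serve the same purpose here.

\begin{lem}\label{code}
There is an event $\mathcal G$ of probability at least $1-2^{1-0.03n}$ on which every word $pG$ differs from every word $a+p'G$ in more than $n/10$ places, and such that
\[
\E\big[\one_{\mathcal G}\langle f,x-x'\rangle^2\big]\le4\cdot2^{-n/2}z^{-n/10}\av(f^2)
\qquad\text{for all }f\in\R^{Y^n}.
\]
\end{lem}

\begin{proof}
Let $|w|$ denote the weight of $w\in\F_2^n$. Let $\mathcal G$ be the event that every word $a+pG$, and every nonzero $w$ with $Gw=0$, has weight greater than $n/10$. The binary entropy of $1/10$ is less than $0.47$, so at most $2^{0.47n}$ words have weight at most $n/10$. Each $a+pG$ is uniform, and $\Pr(Gw=0)=2^{-n/2}$ for $w\ne0$. Two union bounds give the stated probability. The distance property follows by linearity.

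Put $\mu_b^0:=(\nu_b^0+\nu_b^1)/2$, $\mu_b^1:=(\nu_b^0-\nu_b^1)/2$, and $\mu^w:=\mu_1^{w_1}\otimes\cdots\otimes\mu_n^{w_n}$. Then $\nu^\omega=\sum_w(-1)^{w\cdot\omega}\mu^w$. Averaging over $p$ gives
\[
x-x'=2\sum_{w:\ Gw=0,\ w\cdot a=1}\mu^w .
\]
If $w_b\ne w'_b$, swapping the $b$th pair preserves the joint law and changes the sign of $\langle f,\mu^w\rangle\langle f,\mu^{w'}\rangle$. Thus these cross terms have mean zero. Conditioning on $(G,a)$ and then averaging, we obtain
\begin{equation}\label{diagonal}
\E\big[\one_{\mathcal G}\langle f,x-x'\rangle^2\big]
\le4\cdot2^{-n/2}\sum_{|w|>n/10}\E\langle f,\mu^w\rangle^2
\le4\cdot2^{-n/2}z^{-n/10}\sum_wz^{|w|}\,\E\langle f,\mu^w\rangle^2 .
\end{equation}
By \eqref{damped}, the matrix $\Sigma:=\E[\mu_1^0(\mu_1^0)^\top+z\mu_1^1(\mu_1^1)^\top]$ satisfies $0\preceq\Sigma\preceq I/|Y|$. By independence, the last sum in \eqref{diagonal} equals $f^\top\Sigma^{\otimes n}f$, which is at most $\av(f^2)$.
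\end{proof}

It remains to extract a damped pair from $d$. We use the duality of Linial, London, and Rabinovich \cite{LLR}, and include its short proof. The Laplacian of a symmetric nonnegative matrix $Q$ is $\Lambda:={\rm diag}(Q\one)-Q$, so that $f^\top\Lambda f=\frac12\sum_{i,j}Q_{i,j}(f_i-f_j)^2$.

\begin{lem}\label{duality}
Let $0<c<c(d)$. There are symmetric nonnegative matrices $Q^\far,Q^\near$, with zero diagonals and row sums at most one, whose Laplacians satisfy $\Lambda^\far\preceq\Lambda^\near$, and such that
\[
\alpha:=\frac1{|X|}\sum_{i,j}Q^\far_{i,j}d(i,j)
\qquad\text{and}\qquad
\beta:=\frac1{|X|}\sum_{i,j}Q^\near_{i,j}d(i,j)
\]
satisfy $\alpha>c\beta$.
\end{lem}

\begin{proof}
If $c<1$, let all off-diagonal entries of both matrices equal $1/|X|$. Suppose that $c\ge1$. Among symmetric matrices with zero diagonal, the closed convex cone of negative type is disjoint from the nonempty compact box $\{d/c\le\rho\le d\}$. Hence some such matrix $Q$ satisfies $\langle Q,\rho\rangle\le0$ on the cone and $\langle Q,\rho\rangle>0$ on the box. Let $Q^\far$ and $Q^\near$ be its entrywise positive and negative parts, scaled by a common factor so that the row sums are at most one. Taking $\rho(i,j)=(f_i-f_j)^2$ gives $\Lambda^\far\preceq\Lambda^\near$. Taking $\rho=d/c$ where $Q>0$, and $\rho=d$ elsewhere, gives $\alpha/c>\beta$.
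\end{proof}

One can read these matrices as two mutation processes. The near process erases information at least as fast as the far one, yet it travels less by a factor $c$. We separate two genomes by far mutations and then blur each of them by near mutations.

\begin{proof}[Proof of Theorem \ref{main}(b)]
Take the objects of Lemma \ref{duality}, and let $d_{\max}$ be the largest value of $d$. Choose $\eps>0$ with
\[
\tau\eps\le\min\Big\{10^{-4},\frac{\alpha}{c\,d_{\max}}\Big\},
\qquad\text{and set}\qquad
R_0:=\frac c{60\tau},\qquad\kappa:=\frac{R_0}{B\eps\alpha},\qquad z:=1+4\tau .
\]
Here $B$ is an integer so large that $\kappa d_{\max}\le\min\{1,10^{-6}R_0\}$. None of these parameters depends on $n$. The spectra of both Laplacians lie in $[0,2]$, so
\[
F:=I-\eps\Lambda^\far\qquad\text{and}\qquad P:=I-\tau\eps\Lambda^\near
\]
are symmetric positive semidefinite stochastic matrices.

\emph{Step 1: a damped pair.}
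Let $Y=X^B$. Draw $u\in Y$ uniformly and draw $v$ from $F^{\otimes B}(u,\cdot)$. Put $\nu^0:=P^{\otimes B}(u,\cdot)$ and $\nu^1:=P^{\otimes B}(v,\cdot)$. Since $F$ is symmetric, $(u,v)$ and $(v,u)$ have the same law.

For $f\in\R^Y$, let $\bar f:=P^{\otimes B}f$. The left-hand side of \eqref{damped} equals
\[
\av(\bar f^2)+\frac{z-1}4\,\E\big(\bar f(u)-\bar f(v)\big)^2
=\frac1{|Y|}\,\bar f^\top\big(I+2\tau(I-F^{\otimes B})\big)\bar f .
\]
Let a subscript $l$ indicate that a Laplacian acts on the $l$th coordinate. The inequality $1-\prod_l(1-t_l)\le\sum_lt_l$ for $t_l\in[0,1]$, applied in a product eigenbasis of $\Lambda^\far$, gives
\[
I-F^{\otimes B}\preceq\eps\sum_{l=1}^B\Lambda_l^\far\preceq\eps\sum_{l=1}^B\Lambda_l^\near .
\]
The eigenvalues of $P^{\otimes B}\big(I+2\tau\eps\sum_l\Lambda_l^\near\big)P^{\otimes B}$ have the form
\[
\Big(1+2\tau\eps\sum_l\sigma_l\Big)\prod_l(1-\tau\eps\sigma_l)^2,
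\]
where the $\sigma_l$ are eigenvalues of $\Lambda^\near$. Each of these numbers is at most $(1+t)e^{-t}\le1$, with $t=2\tau\eps\sum_l\sigma_l$. This proves \eqref{damped}.

We now form the communities \eqref{mixtures} on $Y^n=X^L$. From here on, $u,v\in X^L$ denote the concatenations of the $n$ independent copies, and $Z=\exp(-d_{L,\kappa})$. Let $o^\omega\in X^L$ agree with $u$ on the blocks where $\omega_b=0$, and with $v$ on the other blocks. Thus $\nu^\omega=P^{\otimes L}(o^\omega,\cdot)$.

\emph{Step 2: the diversities are small.}
Let $i\in X$ be uniform, and draw $j,j'$ independently from $P(i,\cdot)$. Even without a triangle inequality,
\[
d(j,j')\le d(j,i)+d(i,j')+d_{\max}\one_{\{j\ne i,\ j'\ne i\}}.
\]
Hence $\E\,d(j,j')\le2\tau\eps\beta+(\tau\eps)^2d_{\max}\le3\tau\eps\alpha/c$. The convexity of $t\mapsto t^{q-1}$ gives
\[
\|\nu^\omega\|_{Z,q}^q\le\sum_{g,g'\in X^L}\nu^\omega_g\,\nu^\omega_{g'}\,e^{(1-q)d_{L,\kappa}(g,g')} .
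\]
For fixed $\omega$, the genome $o^\omega$ is uniform on $X^L$. Using $e^t\le1+2t$ on $[0,1]$, we obtain
\[
\E\|\nu^\omega\|_{Z,q}^q\le\big(\E e^{(1-q)\kappa d(j,j')}\big)^{L}
\le\exp\Big(\frac{6(1-q)\kappa\tau\eps\alpha L}{c}\Big)=e^{(1-q)n/10}.
\]
By \eqref{basic} and the independence of $(G,a)$ from $(u,v)$, both $\E\|x\|_{Z,q}^q$ and $\E\|x'\|_{Z,q}^q$ are at most $(2^{n/2}e^{n/10})^{1-q}$. This is $o(s^{1-q})$, because $\frac12\ln2+0.1<0.45$. By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{smalldiv}
\|x\|_{Z,q}^q\le s^{1-q}/2\qquad\text{and}\qquad\|x'\|_{Z,q}^q\le s^{1-q}/2 .
\end{equation}

\emph{Step 3: the communities are far apart.}
Let $T_b$ be the sum of $\kappa d(u_l,v_l)$ over the loci of block $b$. Its mean is $\kappa B\eps\alpha=R_0$, and its variance is at most $\kappa d_{\max}R_0\le10^{-6}R_0^2$. Thus $\E|T_b-R_0|\le R_0/1000$. With probability at least $0.9$, we therefore have
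\begin{equation}\label{blocks}
\sum_{b=1}^n|T_b-R_0|\le nR_0/100 .
\end{equation}
Let $\mathcal E$ be the event that $\mathcal G$, \eqref{smalldiv}, and \eqref{blocks} all hold. Its probability is at least $1/2$ for large $n$. Fix an outcome in $\mathcal E$, and define
\[
\loss(g,\omega):=\kappa\sum_{l:\ g_l\ne o_l^\omega}d(u_l,v_l),\qquad g\in X^L .
\]
When $g$ is drawn from $\nu^\omega$, each locus differs from $o^\omega$ with probability at most $\tau\eps$. The mean loss is therefore at most $\tau\eps\sum_bT_b\le1.01\cdot10^{-4}\,nR_0$.

Let $U$ consist of the genomes $g$ with $\loss(g,pG)\le nR_0/100$ for some $p$. Define $U'$ in the same way with $a+pG$. Markov's inequality gives $x(U)\ge0.95$ and $x'(U')\ge0.95$.

Take $g\in U$ and $g'\in U'$, with corresponding words $\omega$ and $\omega'$. These words differ on more than $n/10$ blocks. At a locus of such a block, we have $d(g_l,g'_l)=d(u_l,v_l)$ unless $g_l\ne o^\omega_l$ or $g'_l\ne o^{\omega'}_l$. Hence
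\[
d_{L,\kappa}(g,g')\ge\sum_{b:\ \omega_b\ne\omega'_b}T_b-\loss(g,\omega)-\loss(g',\omega')
\ge0.07\,nR_0>\frac{c\ln s}{400\tau}.
\]

\emph{Step 4: conclusion.}
Lemma \ref{code} and Steps 2 and 3 verify (H1)--(H3), with $x_\circ=x$, $x'_\circ=x'$, and
\[
M=\tfrac14\,2^{n/2}z^{n/10},\qquad S=s^{1-q}/2,\qquad R=\frac{c\ln s}{400\tau}.
\]
Put $H:=z^{0.03n}=s^{\ln(z)/15}$ and $\eta:=H^{(q-2)/4}$, which tends to zero. Since $z\ge5$ and $\frac12\ln2+0.07\ln5>0.45$, we have $M\ge2sH$ for large $n$. If $m\le sH^{q/2}=s^{1+q\ln(z)/30}$, then
\[
m+1\le2sH^{q/2}\le\eta^2M
\qquad\text{and}\qquad
2\eta^q(m+1)^{1-q}\le4s^{1-q}H^{-q^2/4}\le s^{1-q}/2
\]
for large $n$. Lemma \ref{collision} now provides the two required communities.
\end{proof}

\section{The Case of a Threshold Similarity Matrix}

Sequences are often grouped by a cutoff, such as $97\%$ identity. With $d_H$ denoting the Hamming distance, the corresponding similarity matrix is
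\begin{equation}\label{thresholdZ}
Z_{g,g'}=\one_{\{d_H(g,g')\le r\}} .
\end{equation}
It is natural to ask for recovery within a fixed multiple $tr$ of the cutoff. The next theorem shows that, for large $t$ and up to a logarithmic factor, the worst-case number of measurements is $s^{1+\Theta_q(1/t)}$. An exponent of order $1/t$ also governs locality-sensitive hashing in Hamming space, where the lower bound likewise uses noisy copies of a point \cite{MNP}.

\begin{thm}\label{threshold}
Let $q\in(0,1)$. Measure diversity with \eqref{thresholdZ} and errors with $d_H$.
\begin{enumerate}
\item[(a)] There is a constant $C$, depending only on $q$, with the following property. For every set of $N\ge2$ words of equal length, and all $r>0$, $s\ge2$, and $t\ge C$, some matrix with at most $Cs^{1+C/t}\ln(eN)$ rows resolves diversity $s$ at resolution $tr$.
\item[(b)] Fix $t\ge1$. Let $X=\{0,1\}^n$, $r=n/(20t)$, and $s=2^{n/2+1/(1-q)}$. For all sufficiently large even $n$, no matrix with at most $s^{1+q/(300t)}$ rows resolves diversity $s$ at resolution $tr$.
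\end{enumerate}
\end{thm}

\begin{proof}
(a) Choose $C\ge C_q$ such that $8\ln(C_qs^2)\le C\ln s$ for all $s\ge2$. The dissimilarity $d:=\frac{C\ln s}{tr}\,d_H$ has $c(d)=1$, and $\exp(-d)\ge s^{-C/t}Z$ entrywise. A community of diversity at most $s$ for $Z$ therefore has diversity at most $\min\{s^{1+C/t},N\}\le s^2$ for $\exp(-d)$. Theorem \ref{main}(a) gives resolution $C\ln s$ for $d$, which is resolution $tr$ for $d_H$.

(b) Put $\theta:=1/(80t)$, so that $r=4\theta n$. Let $u$ be a uniform bit. Let $\nu^0$ and $\nu^1$ be the distributions obtained by flipping $u$ and $1-u$, respectively, with probability $\theta$. Then \eqref{damped} holds with equality for $z=(1-2\theta)^{-2}\ge e^{4\theta}$. Form the mixtures \eqref{mixtures}, and take $\mathcal E=\mathcal G$ and $\eta:=e^{-\theta n/10}$. Lemma \ref{code} gives (H1) with $M=\frac142^{n/2}\eta^{-4}$.

The distribution $\nu^\omega$ is centered at $(u_1,\dots,u_n)+\omega$. We obtain $x_\circ$ and $x'_\circ$ by restricting each $\nu^\omega$ to the Hamming ball of radius $2\theta n$ about its center. By Chernoff's bound, the discarded mass is at most $e^{-\theta n/3}\le\eta$. Each ball has diameter at most $r$, so each restricted distribution has $\|\cdot\|_{Z,q}^q\le1$. Hence \eqref{basic} gives (H2) with $S=2^{(1-q)n/2}=s^{1-q}/2$. On $\mathcal G$, the supports of $x_\circ$ and $x'_\circ$ are at distance greater than $n/10-r\ge tr$, which gives (H3) for large $n$.

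Suppose that $m\le s^{1+q/(300t)}$. Since $\ln(2)/600<1/800$, we have $m+1\le2^{n/2}\eta^{-q}\le\eta^2M$ for large $n$. Also, $2\eta^q(m+1)^{1-q}\le2\eta^{q^2}S\le S$ for large $n$. The result follows from Lemma \ref{collision}.
\end{proof}

\section{Discussion}

The results support the proposal of \cite{FK} and delimit it. For phylogenetic similarity, and more generally for exponentials of dissimilarities of negative type, a community of diversity $s$ needs no more measurements, up to a constant, than an $s$-sparse vector. The order $s\ln(eN/s)$ cannot be improved in general, as shown in the appendix. Within classes closed under rescaled products, the only other dissimilarities with this property at resolution $O(\ln s)$ are those within a bounded factor of negative type. For general metrics, even communities of diversity three can require a power of $N$ measurements; see Proposition \ref{expander}.

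This bears on the choice of the similarity matrix. Threshold similarity undercounts the measurement cost of a cloud of strains, while exponential similarity accounts for it. If a similarity matrix is to be learned from data, it is reasonable to require that $-\ln Z$ be of negative type. This is a convex constraint on $-\ln Z$, and it ensures that Theorem \ref{upper} applies.

Several restrictions should be kept in mind. The converse uses products and rescaling, so it does not determine the optimal number of measurements for each individual database. It does not cover $q=0$ or nonsymmetric similarities. Nor does it cover adaptive measurements, or random measurements required to succeed only for one community at a time. The constants have not been optimized. Finally, feasibility alone suffices for the matrices constructed here. How much is gained by minimizing diversity when the matrix is imposed, as in the experiments of \cite{FK}, is a separate question.

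\section*{Appendix}

Three side statements remain to be justified: 1) the optimality of the order $s\ln(eN/s)$, 2) the need for a kernel other than $\exp(-\rho)$, and 3) the failure of recovery at constant diversity for general metrics.

\paragraph{1)}
Let $q\in(0,1)$. By \cite{FPRU}, there is a constant $c_q>0$ such that every subspace of $\R^N$ of codimension at most $k$, $1\le k<N$, contains a vector $v\ne0$ with
\[
\|v\|_1\ge c_q\min\{1,\ln(eN/k)/k\}^{1/q-1}\|v\|_q .
\]
Suppose that all distinct organisms are at dissimilarity greater than $R$. Apply this result with $k=m+1$ to the zero-sum vectors in $\ker A$, and normalize $\|v\|_1=2$. The positive and negative parts of $v$ are communities with equal measurements and error one. By \eqref{basic}, their diversities are at most $C'\max\{1,k/\ln(eN/k)\}$, where $C'$ depends only on $q$. Resolving diversity $s\ge C'$ at resolution $R$ therefore requires either $m+1\ge N$ or
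\[
m+1\ge\frac{s}{C'}\ln\frac{eN}{m+1},
\]
which is the usual implicit form of a lower bound of order $s\ln(eN/s)$.

\paragraph{2)}
Lemma \ref{transport} is false if $K$ is replaced by $Z=\exp(-\rho)$, even for tree distances. Take two stars with centers $o_1,o_2$, each having $n$ leaves at distance $r$ from its center, and join the centers by an edge longer than $R$. Let $\nu_i$ be uniform on the leaves of star $i$. A direct calculation gives $\|\nu_i-e^{-r}e_{o_i}\|_Z^2=(1-e^{-2r})/n$. The communities
\[
x=\frac{\nu_1+e^{-r}e_{o_2}}{1+e^{-r}},\qquad x'=\frac{e^{-r}e_{o_1}+\nu_2}{1+e^{-r}}
\]
thus satisfy $\|x-x'\|_Z\le2/\sqrt n$, and both have diversity at most $e^{2r}+1$. Yet the masses that they give to the first star differ by $\tanh(r/2)$. Choosing $\lambda$, then $R$ and $n$, large contradicts the inequality.

\paragraph{3)}
The following bound has the same shape as Matou\v{s}ek's lower bound on the dimension needed to embed general metrics in normed spaces \cite{Matousek}.

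\begin{prop}\label{expander}
For $q\in(0,1)$ and $t\ge1$, there are metrics $d$ on arbitrarily large numbers $N$ of organisms such that $m_q(d;3,t)\ge N^{q/(100t)}$.
\end{prop}

\begin{proof}
There are arbitrarily large connected $18$-regular graphs whose transition matrix $P$ has all nontrivial eigenvalues in $[-1/2,1/2]$ \cite{LPS}. Take one with $N$ vertices, put $r:=\lfloor\ln(N)/(30t)\rfloor$, and let $d$ be the path metric divided by $2r$. For independent uniform vertices $u,v$, let $x:=P^r(u,\cdot)$ and $x':=P^r(v,\cdot)$.

We have $\E\langle f,x-x'\rangle^2\le2\cdot4^{-r}\av(f^2)$, which gives (H1) with $M=4^r/2$. The two supports have $d$-diameter at most one, which gives (H2) with $S=e^{1-q}$. Let $\mathcal E$ be the event that $d(u,v)>2t$. Its complement has probability at most $19^{4rt}/N=o(1)$, and on $\mathcal E$ the supports satisfy (H3) with $R=t$.

Take $\eta:=2^{-r/2}$. If $m\le N^{q/(100t)}$, then $m+1\le2^{qr/2}\le\eta^2M$ for large $N$, and $\eta^q(m+1)^{1-q}\le2^{-q^2r/2}$ tends to zero. Since $e<3$, Lemma \ref{collision} concludes the proof.
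\end{proof}

\end{document}
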